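\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Pp}{\mathbf P}

\begin{document}
\title{The Sharp Threshold for Blind Separation\\ of Finite Alphabet Step Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the signal strength needed to recover $m$ step functions with values in a known finite alphabet from one noisy mixture with unknown weights. The threshold is found with its exact constant, and $m$ may grow with the sample size. It is the maximum of two terms. The first is the cost of segmentation and is present even if the weights are known. The second, of order $m\ln m$, is the cost of not knowing them. We construct an estimator which attains the threshold without knowing $m$. Its errors for the change points and the weights are minimax optimal, including the constants as the number of change points, respectively of sources, grows. This sharpens the main theorem of Behr, Holmes and Munk in both its assumptions and its error bounds.
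\end{abstract}

\section{Introduction}

This section describes the model, the result and the ideas behind it. The estimator and the precise statements follow in Section~\ref{sec:theory}. All proofs are in the supplement at the end.

\subsection{The statistical blind source separation problem}

We work in the model of Behr, Holmes and Munk \cite{BHM}. Fix an alphabet $\fA=\{a_1<\dots<a_k\}$, $k\ge2$, and put
\[
R=\frac{a_k-a_1}{a_2-a_1}.
\]
The sources $f=(f^1,\dots,f^m)^\top$ are right-continuous step functions from $[0,1)$ to $\fA$. The weights satisfy $0\le\omega_1\le\dots\le\omega_m$ and $\sum_i\omega_i=1$. With $g=\omega^\top f$, the data are
\[
Y_i=g\big((i-1)/n\big)+\sigma\xi_i,\qquad i=1,\dots,n,
\]
where the $\xi_i$ are independent standard normal and $\sigma$ is known. We write $K(\cdot)$ for the number of change points (c.p.'s) of a step function and $\tau^i_1<\tau^i_2<\dots$ for the c.p.'s of $f^i$.

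\subsection{Identifiability and the known guarantee}

As in \cite{BHM}, the class $\cM^\delta_\lambda$ consists of the mixtures with three properties.
\begin{itemize}
\item \emph{Alphabet separation:} $|\omega^\top(a-a')|\ge\delta$ for all $a\ne a'$ in $\fA^m$.
\item \emph{Separability:} for each $r\le m$ there is an interval on which $f^r=a_2$ and all other sources equal $a_1$. We call this value of $f$ the $r$-th \emph{anchor}.
\item \emph{Minimal scale:} each constant segment of $g$ has length at least $\lambda$.
\end{itemize}
We assume that $L=n\lambda$ is a positive integer; otherwise replace $\lambda$ by $\lfloor n\lambda\rfloor/n$. The signal strength is measured by
\[
\cE=n\lambda\delta^2/\sigma^2 .
\]

The main result of \cite{BHM}, Theorem~2.7, concerns their estimator SLAM. With probability at least $1-\exp(-c_1\ln^2n)$, SLAM finds the number of c.p.'s and the successive values of each source. It locates the c.p.'s up to $2\ln^2(n)/n$ and the weights up to $c_2\ln(n)/((a_2-a_1)\sqrt n)$. Here $c_1=\delta^2/(48600\sigma^2m^2R^2)$ and $c_2=(\delta+\sigma\sqrt{2\ln(e/\lambda)})/\sqrt\lambda$. The number $m$ must be known, and the assumptions of the theorem force
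\begin{equation}\label{eq:old}
\cE\ge 8R^2m^2\ln^2(n)\ln(e/\lambda)\qquad\text{and}\qquad \frac{\delta^2}{\sigma^2}\ge\frac{32+o(1)}{\ln n}.
\end{equation}

\subsection{The recovery threshold}

For mixtures with at most $s$ segments define
\[
\Psi_1=\sqrt{2\ln(1/\lambda)}+\sqrt{2\ln s},\qquad \Psi_2=R\sqrt{2m\ln m},\qquad
\Psi(\lambda,s,m)=\max\{\Psi_1,\Psi_2\}.
\]
We show that the sources can be recovered if $\sqrt\cE\ge(1+\varepsilon)\Psi$ (Theorem~\ref{thm:upper}). If $\sqrt\cE\le(1-\varepsilon)\Psi$, not even the number of c.p.'s of $f^1$ can be estimated (Theorem~\ref{thm:lower}). Without a restriction on the number of segments, the critical signal strength is therefore
\begin{equation}\label{eq:new}
\cE=\max\{\,8\ln(1/\lambda),\ 2R^2m\ln m\,\}.
\end{equation}
In contrast to \eqref{eq:old}, there is no factor $\ln^2n$ and no separate condition on $\delta/\sigma$. Moreover, $m^2$ becomes $m\ln m$, and the contributions of $m$ and $\lambda$ combine by a maximum instead of a product.

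\subsection{Methodology: first approaches}

One could first segment the data by a general c.p.\ method and then demix. Such a method has to distinguish two adjacent segments of heights $0$ and $\delta$ from one segment of height $\delta/2$. This doubles the first term of \eqref{eq:new}; see Remark~\ref{rem:16}. To avoid the loss, the values of $g$ have to be learned before its c.p.'s.

For the demixing, one could read each weight off its anchor and round each value of $g$ to the nearest $\hat\omega^\top a$. An anchor may be observed only $L$ times, so each weight has an error of order $\sigma/\sqrt L$. For the least favorable $a\in\fA^m$ these errors add up to order $m\sigma/\sqrt L$, and keeping this below $\delta$ requires $\cE$ of order $m^2$. To reach $m\ln m$, the values already decoded have to be used in decoding the rest.

\subsection{Sequential level decoding (SLED)}

Our estimator, SLED, first finds the set of values (\emph{levels}) of $g$ by a vote among windows on which the data look constant. One pass through the data then yields the order in which the levels occur and a point inside each segment. The c.p.'s are estimated between these points. Finally, the levels are decoded in increasing order by a least squares fit which is updated along the way. Source vectors of small leverage are tried first, because their predictions are all accurate simultaneously. They fail to explain a level only $O(m\ln m)$ times, although there may be $k^m$ levels.

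\subsection{Related work}

The closest work is \cite{BHM}. The thesis \cite{Behr} also treats estimation of the number of sources. Behr and Munk \cite{BM17} prove identifiability, including for unknown $m$, by a noiseless algorithm which goes through the levels in increasing order and extends \cite{DC}. We take this order from them. In \cite{BM22} they obtain minimax rates for a fixed number of sources without c.p.\ structure, when the number of observed mixtures grows faster than $\ln n$.

For a general step function, optimal detection and localization rates are known up to constants \cite{FMS,CK,VFLR}. Jang and Walther \cite{JW} obtain sharp detection constants; see \cite{DW} for control of the false discovery rate. In terms of minimal jump height and spacing, the condition of \cite{JW} is $\sqrt{\cE/2}\ge\Psi_1$ to first order, which is twice the signal strength of our first term. These results concern $g$ only and give no decomposition into sources. The form of $\Psi_1$, and its derivation from product priors, are familiar from variable selection \cite{BNST}. A sharp cost of unknown parameters in exact recovery is known for two-component Gaussian mixtures \cite{Nd}. We know of no earlier counterpart of $\Psi_2$.

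Several ingredients of SLED have precedents. Alternating between rounding and conditional least squares is the idea of the nearest plane algorithm \cite{Ba} and of integer bootstrapping \cite{Te}. Counting vectors of large leverage by a determinant is standard for linear bandits \cite{APS}. Taking the midpoint of a likelihood level set follows the theory of large deviation efficiency \cite{PS}.

\section{Method and theory}\label{sec:theory}

SLED takes as input $\fA,\sigma,\delta,\lambda$, an error probability $\alpha\in(0,1/2]$ and a tolerance $\varepsilon\in(0,1]$. We put $\eta=\varepsilon/200$. Ties are broken by any fixed rule. If a step cannot be carried out, the output is arbitrary.

In Sections~\ref{sec:levels}--\ref{sec:decode} and \ref{sec:pfupper} we replace $Y_i$ by $(Y_i-a_1)/\sigma$ and $\delta$ by $\delta/\sigma$, so that $\cE=L\delta^2$. Put
\[
w=(a_2-a_1)\omega/\sigma,\qquad \fB=(\fA-a_1)/(a_2-a_1)\subset\{0\}\cup[1,R].
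\]
Let $K=K(g)$. The segments of $g$ correspond to index sets $I_j=\{t_j+1,\dots,t_{j+1}\}$, $j=0,\dots,K$, with $t_0=0$, $t_{K+1}=n$ and $|I_j|\ge L$. The model becomes
\[
Y_i=\theta_j+\xi_i\quad(i\in I_j),\qquad \theta_j=w^\top z_j,\quad z_j\in\fB^m .
\]
The anchors are now the unit vectors $e_1,\dots,e_m$. Let $\Theta=\{\theta_0,\dots,\theta_K\}$ be the set of levels.

\subsection{Estimation of the levels}\label{sec:levels}

Cut $\{1,\dots,n\}$ into consecutive blocks of length $b=\max\{1,\lfloor\eta L\rfloor\}$, ignoring an incomplete last block. A \emph{window} is a union of $q=\lfloor(L+1)/b\rfloor-1$ consecutive blocks. Every segment contains a window, and
\begin{equation}\label{eq:blocks}
(1-2\eta)L\le qb\le L,\qquad q\le2/\eta,\qquad \#\{\text{windows}\}\le 2/(\eta\lambda).
\end{equation}
Bars denote averages. For a window $W$ and $y\in\mathbb R$ define, summing over the blocks of $W$,
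\[
d_W(y)=\Big(\frac1q\sum_{B\subset W}(\bar Y_B-y)^2\Big)^{1/2}.
\]

\paragraph{Step 1.} Each window with $d_W(\bar Y_W)\le\eta\delta$ casts the vote $\bar Y_W$. Start with $\hat\Theta=\emptyset$ and repeat the following until no vote remains. Choose a remaining vote $y$ with the largest number of remaining votes in $[y-2\eta\delta,y+2\eta\delta]$. Add $y$ to $\hat\Theta$ and delete all votes at distance at most $(1-7\eta)\delta$ from $y$.

\subsection{Estimation of the change points}

Put
\[
\rho(x)=\frac{\sqrt q+\sqrt{2\ln(10x/\alpha)}}{\sqrt{qb}},\qquad \nu=\rho\big(2/(\eta\lambda)\big).
\]
A window $W$ \emph{accepts} $y\in\hat\Theta$ if $d_W(y)\le(1-7\eta)\delta-\nu$.

\paragraph{Step 2.} Take the leftmost window which accepts some value. Call this value $\hat\theta_0$, and call the last index of the window $p_0$. For $j\ge1$, take the leftmost window which lies entirely to the right of $p_{j-1}$ and accepts a value other than $\hat\theta_{j-1}$. Call that value $\hat\theta_j$ and the last index of the window $p_j$. Stop when there is no such window, and let $\hat K$ be the last $j$ reached.

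\paragraph{Step 3.} For $j=1,\dots,\hat K$ and integers $p_{j-1}\le t<p_j$ let
\[
S_j(t)=\operatorname{sign}(\hat\theta_j-\hat\theta_{j-1})\sum_{i=p_{j-1}+1}^{t}\Big(Y_i-\frac{\hat\theta_{j-1}+\hat\theta_j}2\Big),
\qquad
h_j=\frac{2\ln\big(10(\hat K+1)/(\eta^2\alpha)\big)}{(1-\eta)\big(|\hat\theta_j-\hat\theta_{j-1}|/2-10\eta\delta\big)^2}.
\]
Among the sets $\{t:S_j(t)\le x\}$, $x\in\mathbb R$, take the largest with diameter at most $h_j$. Let $\hat t_j$ be the average of its minimum and maximum, and put $\hat\tau_j=(\hat t_j-1/2)/n$.

For the next step, let $\tilde t_j$ be a minimizer of $S_j$, with $\tilde t_0=0$ and $\tilde t_{\hat K+1}=n$. Put $\tilde I_j=\{\tilde t_j+1,\dots,\tilde t_{j+1}\}$.

\subsection{Estimation of the sources and weights}\label{sec:decode}

Write $\hat\Theta=\{\hat\theta^{(1)}<\dots<\hat\theta^{(N)}\}$. Let $y_l$ be the average of $Y$ over $\tilde I_j$, where $j$ is the first index with $\hat\theta_j=\hat\theta^{(l)}$.

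\paragraph{Step 4.} We maintain a number $r$ and a list of pairs $(z,y)\in\fB^r\times\mathbb R$. Initially $r=0$ and the list is empty. Vectors are padded with zeros when $r$ increases. Summing over the current list, put $G=\sum zz^\top$ and $\hat w=G^{-1}\sum yz$. The \emph{leverage} of $z\in\fB^r$ is $z^\top G^{-1}z$. For $r=0$ there is a single vector $z$, which has leverage $0$ and $\hat w^\top z=0$.

For $l=1,\dots,N$ in turn, say that $z\in\fB^r$ \emph{fits} if $|\hat\theta^{(l)}-\hat w^\top z|<\delta/2$, and apply the first possible rule.
\begin{enumerate}[(a)]
\item If some $z$ of leverage at most $1$ fits, give $\hat\theta^{(l)}$ the label $z$.
\item If some $z$ fits, give $\hat\theta^{(l)}$ the label $z$ and add $(z,y_l)$ to the list.
\item Increase $r$ by one, give $\hat\theta^{(l)}$ the label $e_r$, add $(e_r,y_l)$ to the list and put $l_r=l$.
\end{enumerate}

Let $\hat m$ be the final value of $r$, and put $\hat\tau_0=0$ and $\hat\tau_{\hat K+1}=1$. If $\hat\theta_j$ has label $z$, set $\hat f^i=a_1+(a_2-a_1)z_i$ on $[\hat\tau_j,\hat\tau_{j+1})$. The weights are estimated by
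\[
\hat\omega_i=\frac1{\hat m}+\frac{\sigma}{a_2-a_1}\Big(y_{l_i}-\frac1{\hat m}\sum_{r=1}^{\hat m}y_{l_r}\Big).
\]

\subsection{Consistency and rates}

The results are stated in the original units.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1]$ there is a constant $C$, depending only on $\varepsilon$ and $\fA$, with the following property. Let $\alpha\in(0,1/2]$, let $g\in\cM^\delta_\lambda$ have $m$ sources and $K$ c.p.'s, and suppose that
\begin{equation}\label{eq:cond}
\sqrt\cE\ \ge\ (1+\varepsilon)\,\Psi(\lambda,K+1,m)+C\sqrt{m\ln(1/\alpha)}.
\end{equation}
Then, with probability at least $1-\alpha$, SLED returns $\hat m=m$ and for all $i=1,\dots,m$
\begin{enumerate}
\item $K(\hat f^i)=K(f^i)$;
\item $\displaystyle\max_j|\hat\tau^i_j-\tau^i_j|\le(1+\varepsilon)\frac{4\sigma^2\ln(C(K+1)/\alpha)}{n\delta^2}+\frac1{2n}$;
\item $\hat f^i$ and $f^i$ take the same value on their $j$-th segments, for every $j$;
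\item $\displaystyle|\hat\omega_i-\omega_i|\le(1+\varepsilon)\frac{\sigma}{a_2-a_1}\sqrt{\frac{2\ln(120m/\alpha)}{n\lambda}}$.
\end{enumerate}
\end{theorem}

For the converse, let $\gamma=\min_i(a_{i+1}-a_i)$ and $Q=1+(a_k-a_1)/\gamma$. Let $\cM^\delta_\lambda(s,m)$ be the set of mixtures in $\cM^\delta_\lambda$ with $m$ sources and at most $s$ segments.

\begin{theorem}\label{thm:lower}
Fix $\fA$ and $\varepsilon\in(0,1)$. Let $\sigma,\delta,\lambda$ and the integers $m\ge2$ and $s$ depend on $n$, with
\begin{equation}\label{eq:range}
s\to\infty,\qquad 4m\le s\le1/\lambda,\qquad \delta\le\gamma Q^{1-m}/6 .
\end{equation}
Write $\Psi=\Psi(\lambda,s,m)$. For any estimators, even if they use all these parameters,
\[
\inf_{g\in\cM^\delta_\lambda(s,m)}\Pp_g(A)\to0
\]
in each of the following cases.
\begin{enumerate}[(i)]
\item $\sqrt\cE\le(1-\varepsilon)\Psi$ and $A=\{K(\hat f^1)=K(f^1)\}$.
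\item $\sqrt\cE\ge\Psi$ and
$A=\big\{K(\hat f^1)=K(f^1),\ \max_j|\hat\tau^1_j-\tau^1_j|<(1-\varepsilon)\frac{4\sigma^2\ln s}{n\delta^2}\big\}$.
\item $\sqrt\cE\ge\Psi$, $m\to\infty$ and
$A=\big\{\max_i|\hat\omega_i-\omega_i|<(1-\varepsilon)\frac{\sigma}{a_2-a_1}\sqrt{\frac{2\ln m}{n\lambda}}\big\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]\label{rem:sharp}\leavevmode
\begin{enumerate}[a)]
\item (Constants) If $s\to\infty$, then $\Psi^2/m\ge\max\{2\ln(s)/m,2\ln m\}\to\infty$. The last term of \eqref{eq:cond} is thus negligible when $\alpha\to0$ slowly enough. So under \eqref{eq:range} the threshold $\Psi$ and the constant $4$ in assertion 2 are exact. If $m\to\infty$, the constant in assertion 4 is exact too.
\item (Range of $\delta$) The $k^m$ numbers $\omega^\top a$ lie in $[a_1,a_k]$, so $\cM^\delta_\lambda$ is empty unless
\begin{equation}\label{eq:pigeon}
k^m\le1+(a_k-a_1)/\delta .
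\end{equation}
For an equally spaced alphabet, $Q=k$ and \eqref{eq:pigeon} gives $\delta\le\gamma Q^{1-m}$. The last condition in \eqref{eq:range} then covers all possible $\delta$ up to the factor $6$.
\item (Comparison with SLAM) Fix $\sigma,\delta,\lambda,m$ and take $\alpha=\exp(-c_1\ln^2n)$ as in \cite{BHM}. For large $n$, \eqref{eq:cond} holds and the bounds in assertions 2 and 4 are smaller than those of \cite[Theorem 2.7]{BHM}. For fixed $\alpha$ they are of order $1/n$ and $1/\sqrt n$, without logarithms. Condition \eqref{eq:cond} also permits $\alpha$ to be exponentially small in $n$.
\end{enumerate}
\end{remark}

\begin{remark}[Known weights]
If $\omega$ is known, run Steps 2 and 3 with $\hat\Theta=\{w^\top z:z\in\fB^m\}$. The proofs of Lemmas~\ref{lem:order} and \ref{lem:loc} then give assertions 1--3 whenever $\sqrt\cE\ge(1+\varepsilon)\Psi_1+C\sqrt{\ln(1/\alpha)}$. Our lower bound for $\Psi_1$ uses a single $\omega$, so $\Psi_1$ is the threshold for known weights. Ignorance of the weights therefore has no first order cost if $\Psi_2\le\Psi_1$, and it determines the threshold otherwise. The second case occurs at a constant noise level. For $\fA=\{0,1\}$, $\sigma=1$, $m=\lfloor\frac14\log_2n\rfloor$ and $\delta=2^{1-m}/6$, we have $\Psi_1^2\le8\ln n$, whereas $\Psi_2^2$ is of order $\ln n\,\ln\ln n$.
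\end{remark}

\section{Computational issues}

We count arithmetic operations on the event constructed in the proof of Theorem~\ref{thm:upper}. Running sums give all $\bar Y_W$ and $d_W(\bar Y_W)$ in $O(n)$ operations, and $d_W(y)^2=d_W(\bar Y_W)^2+(\bar Y_W-y)^2$. After the votes are sorted, each of the at most $k^m$ rounds of Step~1 costs $O(n)$. Step~2 costs $O(k^mn)$ and Step~3 costs $O(n\ln n)$. Step~4 examines at most $k^m$ vectors for each of at most $k^m$ levels. The total is
\[
O(n\ln n+k^mn+m^2k^{2m}).
\]
By \eqref{eq:pigeon}, this is polynomial in $n$ and $1/\delta$, uniformly in $m$. The complexity reported for SLAM in \cite{BHM} lies between $O(n^m)$ and $O(n^{2m})$.

\section{Conclusion and discussion}

Blind separation of finite alphabet step functions has two obstacles, segmentation and demixing, and to first order only the larger one matters. Both can be overcome at their information-theoretic limits by one estimator which knows neither $m$ nor $K$.

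SLED uses the class parameters $\delta$ and $\lambda$, and we have not studied adaptation to them. The constant $C$ has not been optimized, and we make no claim about performance in small samples. The bound for the weights is optimal in the worst case over the class. When levels recur many times, a more accurate estimate of $\omega$ may be possible.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: proofs}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

We use four standard inequalities.
\begin{itemize}
\item \emph{Gaussian concentration.} If $X$ is a standard normal vector and $F$ is $1$-Lipschitz, then $\Pp(F(X)>\mathbf EF(X)+\sqrt{2x})\le e^{-x}$.
\item \emph{Maximal inequality.} If $(X_u)$ is a random walk with standard normal steps and $t\in\mathbb R$, then $\Pp(tX_u-t^2u/2\ge x\text{ for some }u)\le e^{-x}$.
\item \emph{L\'evy's inequality} \cite[Proposition 2.3]{LT}. If $X_1,\dots,X_N$ are the partial sums of independent symmetric random vectors, then $\Pp(\max_l\|X_l\|>x)\le2\Pp(\|X_N\|>x)$ for every norm.
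\item \emph{Anderson's inequality} \cite{An}. The probability that a centered normal vector lies in a given symmetric convex set does not increase when its covariance increases in the positive semidefinite order.
\end{itemize}
The letter $c$ denotes constants which depend only on $\varepsilon$ and $\fA$. The constant $C$ is chosen large compared with them. Condition \eqref{eq:cond} implies
\begin{equation}\label{eq:big}
\cE\ge2m\ln m+C^2m\ln(1/\alpha),
\end{equation}
and we recall that $\ln(1/\alpha)\ge\ln2$ and $\eta\le1/200$.

\subsection{The levels and their order}

For a window $W$ put $\nu_W=(q^{-1}\sum_{B\subset W}\bar\xi_B^{\,2})^{1/2}$. Call $W$ \emph{quiet} if $\nu_W\le\eta\delta$. We say that $W$ \emph{meets} $\theta\in\Theta$ if it intersects a segment of level $\theta$. Let $N_\theta\ge1$ be the number of windows contained in segments of level $\theta$. Fix a window $W_j\subset I_j$ for each $j$, and put $\nu'=\rho(K+1)$.

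A window intersects at most two segments, so at most one of its blocks straddles a c.p. This requires $b>1$, and in that case $1/q\le2\eta$ by \eqref{eq:blocks}. The triangle inequality therefore gives
\begin{equation}\label{eq:key}
(1-2\eta)\min\{|y-\theta|:W\text{ meets }\theta\}\le d_W(y)+\nu_W\qquad(y\in\mathbb R).
\end{equation}

\begin{lemma}\label{lem:noise}
We have $\nu+\nu'\le(1-15\eta)\delta$. With probability at least $1-3\alpha/10$, the following three statements hold:
\begin{itemize}
\item $\nu_W\le\nu$ for all windows $W$;
\item $\nu_{W_j}\le\nu'$ for all $j$;
\item for each $\theta\in\Theta$, fewer than $N_\theta/4$ windows meet $\theta$ and are not quiet.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:blocks}, $\sqrt{qb}\,(\nu+\nu')\le\Psi_1+c\sqrt{\ln(1/\alpha)}$, with $s=K+1$, and $\sqrt{qb}\,(1-15\eta)\delta\ge(1-17\eta)\sqrt\cE$. Since $(1-17\eta)(1+\varepsilon)\ge1$, the first claim follows from \eqref{eq:cond}.

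The variable $\sqrt{qb}\,\nu_W$ is the norm of a standard normal vector in $\mathbb R^q$. By Gaussian concentration and a union bound, each of the first two statements fails with probability at most $\alpha/10$.

For large $C$ we have $\sqrt{qb}\,\eta\delta\ge\eta\sqrt{\cE/2}\ge2\sqrt q$. Hence a window fails to be quiet with probability at most $e^{-\eta^2\cE/16}$. Each segment contains a window and is intersected by at most $2q$ windows not contained in it. So at most $(2q+1)N_\theta$ windows meet $\theta$. By Markov's inequality and $|\Theta|\le k^m$, the third statement fails with probability at most $4(2q+1)k^me^{-\eta^2\cE/16}$. This is at most $\alpha/10$ by \eqref{eq:big}.
\end{proof}

Denote the event of Lemma~\ref{lem:noise} by $A_1$.

\begin{lemma}\label{lem:levels}
On $A_1$, the set $\hat\Theta$ consists of exactly one point within $5\eta\delta$ of each $\theta\in\Theta$.
\end{lemma}

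\begin{proof}
Define the \emph{owner} of a vote as the nearest level among those which its window meets. By \eqref{eq:key}, a vote is within $(\eta\delta+\nu_W)/(1-2\eta)$ of its owner. This is always at most $(1-12\eta)\delta$, and it is at most $3\eta\delta$ if the window is quiet. A quiet window inside a segment of level $\theta$ has $d_W(\bar Y_W)\le d_W(\theta)=\nu_W\le\eta\delta$. It therefore votes, and its vote is within $\eta\delta$ of $\theta$. Call these the \emph{good} votes of $\theta$. There are more than $3N_\theta/4$ of them.

We prove the following statement by induction over the rounds. The points chosen so far are within $5\eta\delta$ of distinct levels, which we call \emph{found}; no remaining vote is owned by a found level; and all good votes of the other levels remain. This holds at the start.

Suppose some level is not yet found, and let $N^*$ be the largest $N_\theta$ among such levels. The good votes of one level are within $2\eta\delta$ of each other. Hence the next chosen vote $y$ has more than $3N^*/4$ remaining votes within distance $2\eta\delta$. Their owners are not yet found and lie within $(1-10\eta)\delta$ of $y$. There are at most two such owners, because $\Theta$ is $\delta$-separated. So fewer than $N^*/2$ of these votes come from windows which are not quiet, and at least one comes from a quiet window. Its owner $\theta$ satisfies $|y-\theta|\le5\eta\delta$.

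All votes owned by $\theta$ are within $(1-7\eta)\delta$ of $y$ and are deleted. The good votes of the other levels are at distance at least $(1-6\eta)\delta$ from $y$ and are not deleted. This completes the induction. It also shows that the procedure stops exactly when all levels are found.
\end{proof}

\begin{lemma}\label{lem:order}
On $A_1$ we have $\hat K=K$, and $p_j\in I_j$ and $|\hat\theta_j-\theta_j|\le5\eta\delta$ for $j=0,\dots,K$.
\end{lemma}

\begin{proof}
Let $y\in\hat\Theta$ be the estimate of $\theta$. If $W$ does not meet $\theta$, then \eqref{eq:key} gives
\[
d_W(y)\ge(1-2\eta)(1-5\eta)\delta-\nu>(1-7\eta)\delta-\nu .
\]
So a window accepts only estimates of levels which it meets. If $\theta=\theta_j$, then $d_{W_j}(y)\le\nu'+5\eta\delta\le(1-10\eta)\delta-\nu$. So $W_j$ accepts the estimate of $\theta_j$.

The first window chosen in Step~2 ends no later than $W_0$ and thus lies in $I_0$. This proves the claim for $j=0$. Suppose it holds for $j-1$, where $j\le K$. Then $W_j$ is eligible in round $j$, so the chosen window lies in $I_{j-1}\cup I_j$. It accepts a value other than $\hat\theta_{j-1}$, which can only be the estimate of $\theta_j$. Hence it intersects $I_j$, and $p_j\in I_j$. Finally, windows to the right of $p_K$ lie in $I_K$ and can accept only $\hat\theta_K$.
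\end{proof}

\subsection{The change points}

Put $\Delta_j=|\theta_j-\theta_{j-1}|\ge\delta$, $\chi_j=\operatorname{sign}(\theta_j-\theta_{j-1})$ and $\mu_j=\Delta_j/2-5\eta\delta$. On $A_1$ we have $p_{j-1}\le t_j<p_j$, and $S_j$ involves only observations from $I_{j-1}\cup I_j$. By Lemma~\ref{lem:order}, the inequality $S_j(t)\le S_j(t_j)$ then implies
\begin{equation}\label{eq:drift}
\chi_j\sum_{i=t+1}^{t_j}\xi_i\ge\mu_j(t_j-t)\quad\text{if }t\le t_j,\qquad
-\chi_j\sum_{i=t_j+1}^{t}\xi_i\ge\mu_j(t-t_j)\quad\text{if }t\ge t_j .
\end{equation}
Let $\tau_j$ be the $j$-th c.p.\ of $g$.

\begin{lemma}\label{lem:loc}
There is an event $A_2$ with $\Pp(A_2)\ge1-\alpha/10$ such that on $A_1\cap A_2$
\[
|\hat\tau_j-\tau_j|\le(1+\varepsilon)\frac{4\ln(10(K+1)/(\eta^2\alpha))}{n\Delta_j^2}+\frac1{2n},\qquad j=1,\dots,K .
\]
\end{lemma}

\begin{proof}
Let $U_j$ be the largest $t_j-t$, with $t_{j-1}\le t\le t_j$, for which the first inequality in \eqref{eq:drift} holds. Let $V_j$ be the largest $t-t_j$, with $t_j\le t\le t_{j+1}$, for which the second holds. These two variables are independent. By the maximal inequality with parameter $\mu_j$, both $\mu_j^2U_j/2$ and $\mu_j^2V_j/2$ are stochastically dominated by a standard exponential variable. Chernoff's bound gives
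\[
\Pp(U_j+V_j>2x/\mu_j^2)\le\eta^{-2}e^{-(1-\eta)x}.
\]
Take $x=(1-\eta)^{-1}\ln(10(K+1)/(\eta^2\alpha))$ and $A_2=\{U_j+V_j\le2x/\mu_j^2\text{ for all }j\}$.

On $A_1$,
\[
(1/2-15\eta)\Delta_j\le|\hat\theta_j-\hat\theta_{j-1}|/2-10\eta\delta\le\mu_j ,
\]
so $2x/\mu_j^2\le h_j\le8x/((1-30\eta)^2\Delta_j^2)$. On $A_1\cap A_2$ the set $\{t:S_j(t)\le S_j(t_j)\}$ has diameter at most $U_j+V_j\le h_j$. The set selected in Step~3 therefore contains $t_j$, and $|\hat t_j-t_j|\le h_j/2$. The claim follows from $n\tau_j\in(t_j-1,t_j]$ and $(1-30\eta)^2(1-\eta)(1+\varepsilon)\ge1$.
\end{proof}

\subsection{The decoding without noise}

We now describe the course which Step~4 ought to take. All objects in this description are deterministic.

Write $\Theta=\{\theta^{(1)}<\dots<\theta^{(N)}\}$, and let $z^{(l)}\in\fB^m$ be the unique vector with $\theta^{(l)}=w^\top z^{(l)}$. Alphabet separation gives $0<w_1<\dots<w_m$. Hence the unit vectors among $z^{(1)},\dots,z^{(l-1)}$ are $e_1,\dots,e_{r_l}$ for some $r_l\ge0$. Regard $\fB^r$ as a subset of $\fB^m$ by padding with zeros. If $z^{(l)}\notin\fB^{r_l}$, then $z^{(l)}_i\ge1$ for some $i>r_l$, and so $\theta^{(l)}\ge w_{r_l+1}$. By separability $w_{r_l+1}$ is a level, and it is not among the first $l-1$ levels. Thus $z^{(l)}=e_{r_l+1}$. In this case we say that $l$ has \emph{type} (c).

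Define recursively
\[
G_l=\mathrm{Id}_m+\sum_{h<l,\ h\text{ of type (b)}}z^{(h)}z^{(h)\top},
\]
where an index $l$ with $z^{(l)}\in\fB^{r_l}$ has type (a) if $z^{(l)\top}G_l^{-1}z^{(l)}\le1$ and type (b) otherwise. Let $\cH$ be the set of indices of type (b) or (c), and put $H=|\cH|$.

\begin{lemma}\label{lem:count}
$H\le cm\ln(em)$.
\end{lemma}

\begin{proof}
There are $m$ indices of type (c). Let $T$ be the number of indices of type (b). Each of them at least doubles the determinant, since $\det(G+zz^\top)=(1+z^\top G^{-1}z)\det G$. Hence
\[
2^T\le\det G_{N+1}\le(\operatorname{tr}G_{N+1}/m)^m\le(1+TR^2)^m .
\]
From $\ln(1+TR^2)\le R\sqrt T$ we get $T\le cm^2$. Inserting this on the right gives $T\le cm\ln(em)$.
\end{proof}

Let $j(l)$ be the index of the first segment of level $\theta^{(l)}$. Put $X_l=\bar\xi_{I_{j(l)}}$ and $X=(X_h)_{h\in\cH}$. The coordinates of $X$ are independent centered normal variables with variances at most $1/L$.

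Let $D_l$ be the matrix with rows indexed by $\cH$ defined as follows. Row $h$ equals $z^{(h)\top}$ if $h$ has type (c), or if $h$ has type (b) and $h<l$. The other rows are zero. Then $D_l^\top D_{l'}=G_l$ for $l\le l'$. Put $u_l=G_l^{-1}D_l^\top X$ and
\[
d_l(z)=\max\{\delta,\ |w^\top z-\theta^{(l)}|\}.
\]

\subsection{The decoding with noise}

\begin{lemma}\label{lem:gauss}
There is an event $A_3$ with $\Pp(A_3)\ge1-2\alpha/10$ on which $\max_{h\in\cH}|X_h|\le\delta$ and
\begin{equation}\label{eq:pred}
|z^\top u_l|\le(1/2-7\eta)\,d_l(z)
\end{equation}
for all $l\le N$ and $z\in\fB^{r_l}$ such that $l\in\cH$ or $z^\top G_l^{-1}z\le1$.
\end{lemma}

\begin{proof}
Consider the norm $\|u\|_*=\max_{r\le m}|u^\top(e_1+\dots+e_r)|$. For $z\in\fB^{r_l}$ put $z^\circ=z-\frac R2(e_1+\dots+e_{r_l})$, so that $\|z^\circ\|_2^2\le mR^2/4$. Let $A_3$ be the event that
\begin{enumerate}[(1)]
\item $|X_h|\le\delta$ for all $h\in\cH$;
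\item $|z^\top u_l|\le\delta/4$ for all $l$ and all $z\in\fB^{r_l}$ with $z^\top G_l^{-1}z\le1$;
\item $\frac R2\|u_l\|_*\le\eta\delta$ for all $l$;
\item $|z^{\circ\top}u_l|\le(1/2-8\eta)d_l(z)$ for all $l\in\cH$ and $z\in\fB^{r_l}$.
\end{enumerate}
Inequality \eqref{eq:pred} follows from (2) for small leverage, and from (3) and (4) for $l\in\cH$.

The four conditions define a symmetric convex set of values of $X$. By Anderson's inequality we may assume that all variances equal $1/L$. Then
\begin{equation}\label{eq:cov}
\operatorname{Cov}(u_l,u_{l'})=G_{l'}^{-1}/L\qquad(l\le l').
\end{equation}
By union bounds, (1) fails with probability at most $2k^me^{-\cE/2}$, and (2) with probability at most $2k^{2m}e^{-\cE/32}$.

By \eqref{eq:cov}, the jointly normal vectors $u_N,\ u_{N-1}-u_N,\ \dots,\ u_1-u_2$ are independent. Their partial sums are $u_N,\dots,u_1$, and $u_1$ has covariance $\mathrm{Id}_m/L$. L\'evy's inequality and the maximal inequality show that (3) fails with probability at most
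\[
2\Pp(\|u_1\|_*>2\eta\delta/R)\le4\exp\big(-2\eta^2\cE/(R^2m)\big).
\]
By \eqref{eq:big}, these three failure probabilities sum to at most $\alpha/10$.

For (4), fix $l\in\cH$. The numbers $w^\top z$, $z\in\fB^m$, are $\delta$-separated, and $\theta^{(l)}$ is one of them. So for each integer $i\ge1$ at most three vectors $z$ have $d_l(z)\in[i\delta,(i+1)\delta)$. Since $G_l\succeq\mathrm{Id}_m$, the variance of $z^{\circ\top}u_l$ is at most $mR^2/(4L)$. Summing over $l\in\cH$, we see that (4) fails with probability at most
\[
6H\sum_{i\ge1}e^{-i^2\kappa},\qquad \kappa=\frac{(1-16\eta)^2\cE}{2R^2m}.
\]
Lemma~\ref{lem:count} gives $\ln(120H/\alpha)\le(1+\eta)\ln m+c\ln(1/\alpha)$. Condition \eqref{eq:cond} gives
\[
\cE\ge(1+\varepsilon)^2\,2R^2m\ln m+C^2m\ln(1/\alpha).
\]
As $(1-16\eta)^2(1+\varepsilon)^2\ge1+\eta$, we obtain $\kappa\ge\ln(120H/\alpha)$. The failure probability of (4) is thus at most $12He^{-\kappa}\le\alpha/10$.
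\end{proof}

Step~4 uses averages over estimated segments. The next lemma shows that the resulting errors are negligible jointly. On $A_1$ put $\beta_l=y_l-\theta^{(l)}-X_l$ and $\beta=(\beta_h)_{h\in\cH}$. Define
\[
\zeta_j=\delta\max_J\Big(\Big|\sum_{i\in J}\xi_i\Big|-\frac{\delta|J|}4\Big),
\]
where $J$ runs through the initial and the terminal stretches of $I_j$, including the empty one. The $\zeta_j$ are independent. The maximal inequality with parameter $\pm\delta/2$ gives
\begin{equation}\label{eq:zeta}
\Pp(\zeta_j>x)\le4e^{-x/2}.
\end{equation}
Let $\zeta_l^*$ be the maximum of $\zeta_j$ over $|j-j(l)|\le1$.

\begin{lemma}\label{lem:bias}
There is an event $A_4$ with $\Pp(A_4)\ge1-\alpha/10$ such that on $A_1\cap A_3\cap A_4$
\[
|\beta_l|\le76\,\delta\zeta_l^*/\cE\quad(l\in\cH)\qquad\text{and}\qquad R\sqrt m\,\|\beta\|_2\le\eta\delta .
\]
\end{lemma}

\begin{proof}
Let $\cJ$ be the set of $j$ with $|j-j(l)|\le1$ for some $l\in\cH$, so that $|\cJ|\le3H$. Put $\zeta=(\zeta_j)_{j\in\cJ}$. By \eqref{eq:zeta}, $\zeta_j$ is stochastically dominated by $3$ plus a chi-squared variable with two degrees of freedom. By independence, $\|\zeta\|_2$ is stochastically dominated by
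\[
3\sqrt{3H}+\|Z\|_4^2+\|Z'\|_4^2,
\]
where $Z,Z'$ are independent standard normal vectors in $\mathbb R^{\cJ}$. The function $\|\cdot\|_4$ is $1$-Lipschitz, and $\mathbf E\|Z\|_4\le(9H)^{1/4}$. By Gaussian concentration, $\|\zeta\|_2\le c(\sqrt H+\ln(1/\alpha))$ on an event $A_4$ of probability at least $1-\alpha/10$. On this event, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:zetanorm}
\frac{132R\sqrt m}{\eta}\|\zeta\|_2\le cm\sqrt{\ln(em)}+c\sqrt m\ln(1/\alpha)\le\cE .
\end{equation}
The last step uses $c\sqrt{\ln(em)}\le\ln(em)+c^2/4$ and \eqref{eq:big}. In particular $\zeta_l^*\le\cE/32$ for $l\in\cH$.

Now work on $A_1\cap A_3\cap A_4$. Let $J$ be the stretch between $t_j$ and $\tilde t_j$. It is a terminal stretch of $I_{j-1}$ or an initial stretch of $I_j$. Put $\zeta'=\max\{\zeta_{j-1},\zeta_j\}$. By \eqref{eq:drift} and $\mu_j\ge3\Delta_j/8$,
\[
\frac{3\Delta_j|J|}8\le\Big|\sum_{i\in J}\xi_i\Big|\le\frac{\Delta_j|J|}4+\frac{\zeta'}\delta .
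\]
Hence $\Delta_j|J|\le8\zeta'/\delta$, $|J|\le8\zeta'/\delta^2$ and $|\sum_{i\in J}\xi_i|\le3\zeta'/\delta$.

Let $l\in\cH$, $I=I_{j(l)}$ and $\tilde I=\tilde I_{j(l)}$. Both sets contain $p_{j(l)}$, and they differ by at most two such stretches. Therefore
\[
\Big|\sum_{i\in\tilde I}(Y_i-\theta^{(l)})-|I|X_l\Big|\le\frac{22\zeta_l^*}\delta,\qquad
\big||\tilde I|-|I|\big|\le\frac{16\zeta_l^*}{\delta^2}\le\frac L2 .
\]
Since $|X_l|\le\delta$, we get $|\tilde I|\,|\beta_l|\le38\zeta_l^*/\delta$. Together with $|\tilde I|\ge L/2$, this is the first claim. Each $\zeta_j$ enters at most three of the $\zeta_l^*$, so $\|\beta\|_2\le76\sqrt3\,\delta\|\zeta\|_2/\cE$. The second claim follows from \eqref{eq:zetanorm} and $76\sqrt3<132$.
\end{proof}

\begin{lemma}\label{lem:decode}
On $A_1\cap A_3\cap A_4$, Step~4 applies to each $l$ the rule given by its type and assigns the label $z^{(l)}$.
\end{lemma}

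\begin{proof}
Suppose this holds for all indices below $l$. Then $r=r_l$, and $G_l$ is block diagonal with blocks $G$ and $\mathrm{Id}_{m-r}$. For $z\in\fB^r$ the leverage is therefore $z^\top G_l^{-1}z$, and
\[
\hat w^\top z-w^\top z=z^\top u_l+z^\top G_l^{-1}D_l^\top\beta .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:bias}, the last term is at most
\[
(z^\top G_l^{-1}z)^{1/2}\|\beta\|_2\le R\sqrt m\,\|\beta\|_2\le\eta\delta
\]
in absolute value. Also $|\hat\theta^{(l)}-\theta^{(l)}|\le5\eta\delta$ by Lemma~\ref{lem:levels}. If $l\in\cH$ or $z$ has leverage at most $1$, then \eqref{eq:pred} yields
\[
\big|(\hat\theta^{(l)}-\hat w^\top z)-(\theta^{(l)}-w^\top z)\big|<d_l(z)/2 .
\]
The distance $|\theta^{(l)}-w^\top z|$ is zero for $z=z^{(l)}$ and at least $\delta$ otherwise. So such a vector $z$ fits if and only if $z=z^{(l)}$.

If $l$ has type (a), then $z^{(l)}$ is the only fitting vector of leverage at most $1$. If $l$ has type (b), then $z^{(l)}$ is the only fitting vector, and its leverage exceeds $1$. If $l$ has type (c), no vector fits, and the label is $e_{r+1}=z^{(l)}$.
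\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $A_1\cap\dots\cap A_4$, Lemmas~\ref{lem:order} and \ref{lem:decode} give $\hat m=m$ and show that $\hat f$ and $f$ run through the same sequence of vectors. This proves assertions 1 and 3. Moreover, $\hat f^i$ jumps at $\hat\tau_j$ exactly when $f^i$ jumps at $\tau_j$. So Lemma~\ref{lem:loc} proves assertion 2.

For assertion 4, put $\ell=\ln(120m/\alpha)$ and let $l_1,\dots,l_m$ be the indices of type (c). On the same event,
\[
\frac{a_2-a_1}\sigma(\hat\omega_i-\omega_i)=\Big(X_{l_i}-\frac1m\sum_rX_{l_r}\Big)+\Big(\beta_{l_i}-\frac1m\sum_r\beta_{l_r}\Big).
\]
The first bracket is centered normal with variance at most $1/L$. With probability at least $1-\alpha/10$, it is at most $\sqrt{2\ell/L}$ in absolute value for all $i$. By \eqref{eq:zeta}, $\max_r\zeta^*_{l_r}\le2\ell$ with probability at least $1-\alpha/10$. Then Lemma~\ref{lem:bias} bounds the second bracket by $304\ell/\sqrt{\cE L}$. Since $\ell\le cm\ln(1/\alpha)$, this is at most $\varepsilon\sqrt{2\ell/L}$ by \eqref{eq:big}.

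The failure probabilities add up to at most $9\alpha/10$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Each part is reduced to the following experiment. Let $\bar\Phi$ be the standard normal tail function. We use repeatedly that $x\,\bar\Phi(u\sqrt{2\ln x})$ grows at least like a positive power of $x$ for fixed $u<1$.

\begin{lemma}\label{lem:bits}
Let $v_1,\dots,v_J$ be independent Bernoulli$(p)$ variables. Given these, observe independent $N(\mu v_j,1)$ variables, where $\mu\ge0$. Let $e^*$ be the Bayes error for one $v_j$.
\begin{enumerate}[(1)]
\item For every $t$, $e^*\ge\min\{(1-p)\bar\Phi(t),\,p\bar\Phi(\mu-t)\}$. If $p=1/2$, then $e^*=\bar\Phi(\mu/2)$.
\item Any estimator equals $v$ with probability at most $(1-e^*)^J$.
\item If $Je^*\to\infty$, any estimator equals $\sum_jv_j$ with probability tending to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
A Bayes test compares the observation with a threshold. Distinguishing whether this threshold is below or above $t$ gives the inequality in (1). For $p=1/2$ the threshold is $\mu/2$.

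The posterior is a product of Bernoulli$(\pi_j)$ laws, where the $\pi_j$ are independent and $\mathbf E\min\{\pi_j,1-\pi_j\}=e^*$. This gives (2). For (3), note that
\[
|1-\pi_j+\pi_je^{\mathrm iu}|\le1-\tfrac12\min\{\pi_j,1-\pi_j\}(1-\cos u).
\]
By Fourier inversion, the largest posterior probability of a value of $\sum_jv_j$ has expectation at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big(-Je^*(1-\cos u)/2\big)\,du .
\]
This tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\delta\le\gamma Q^{1-m}/6$. For $i<m$ put $\omega_i=(3Q^{i-1}-1+x_i)\delta/\gamma$ with $|x_i|\le1$, and put $\omega_m=1-\sum_{i<m}\omega_i$. Then $0<\omega_1<\dots<\omega_m$, and $\omega$ has alphabet separation at least $\delta$.
\end{lemma}

\begin{proof}
Put $b_i=\gamma\omega_i/\delta$. For all $i\le m$ we have $(Q-1)\sum_{h<i}b_h\le3Q^{i-1}-3$. Since $Q\ge2$ and $\sum_ib_i\ge6Q^{m-1}$, this gives $b_m\ge3Q^{m-1}$. Thus $b_i\ge1+(Q-1)\sum_{h<i}b_h$ for all $i\le m$, which implies the ordering. If $i$ is the last coordinate in which $a$ and $a'$ differ, then
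\[
|\omega^\top(a-a')|\ge\delta\Big(b_i-(Q-1)\sum_{h<i}b_h\Big)\ge\delta.\qedhere
\]
\end{proof}

Cut $[0,1)$ into $\lfloor1/\lambda\rfloor\ge s$ \emph{cells} of length $\lambda$ and a remainder. Each cell contains $L$ sampling points. In all constructions, the first $m$ cells carry the anchors in order, and the last specified value of $f$ is continued up to $1$. Choose $a_*\in\fA$ with $a_*+\gamma\in\fA$. Call $(a_*,a_1,\dots,a_1)$ the \emph{base} vector and $(a_*+\gamma,a_1,\dots,a_1)$ the \emph{raised} vector.

Let $\omega^0$ be the weight vector of Lemma~\ref{lem:weights} with $x_1=-1$ and all other $x_i=0$. Then $\omega^0_1=\delta/\gamma$, so passing from the base to the raised vector increases $g$ by exactly $\delta$. In each part it suffices to bound the probability of $A$ under a prior which gives $\cM^\delta_\lambda(s,m)$ probability tending to one.

\begin{proof}[Proof of (i)]
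By passing to subsequences, we may assume that $\Psi=\Psi_1$ for all $n$ or that $\Psi=\Psi_2$ for all $n$.

\emph{Case $\Psi=\Psi_1$.} Use the weights $\omega^0$. After the anchors, alternate base cells and test cells, beginning and ending with a base cell. There is room for $J=\lfloor(\lfloor1/\lambda\rfloor-m-1)/2\rfloor$ test cells, and $J\ge1/(4\lambda)$ for large $n$. Test cell $j$ carries the raised vector if $v_j=1$ and the base vector otherwise. Take $p=s/(8J)\le1/2$. The number of segments is at most $m+1+2\sum_jv_j$, which is at most $s$ with probability tending to one.

The averages over the test cells are sufficient and give the experiment of Lemma~\ref{lem:bits} with $\mu=\sqrt\cE$. For $t=(1-\varepsilon)\sqrt{2\ln(1/\lambda)}$ we have $\mu-t\le(1-\varepsilon)\sqrt{2\ln s}$. Hence
\[
Je^*\ge\min\Big\{\frac{\bar\Phi(t)}{8\lambda},\ \frac s8\,\bar\Phi\big((1-\varepsilon)\sqrt{2\ln s}\big)\Big\}\to\infty .
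\]
Since $K(f^1)$ is a constant plus $2\sum_jv_j$, Lemma~\ref{lem:bits}(3) proves the claim.

\emph{Case $\Psi=\Psi_2$.} Here $m\to\infty$, because $\Psi_1\to\infty$. We hide the jumps of $f^1$ by small changes of the other weights. Let $J+1$ be a power of two in $(m/(2\ln m),m/\ln m]$, and put $m'=(J+1)\lfloor(m-2)/(J+1)\rfloor$. Then $m'/m\to1$, $\ln J/\ln m\to1$, and $J\le m'/2$ for large $n$.

Take the $J$ nonconstant rows of the Sylvester--Hadamard matrix of order $J+1$, and repeat each of them $m'/(J+1)$ times. This gives orthogonal vectors $\varphi_1,\dots,\varphi_J\in\{-1,1\}^{m'}$, each with sum zero. Index their coordinates by $i=2,\dots,m'+1$, and note that $m'+1<m$.

For $v\in\{0,1\}^J$ put
\[
\omega_i^v=\omega_i^0-\frac{2\delta}{(a_k-a_1)m'}\sum_{j=1}^Jv_j\varphi_{ji},\qquad i=2,\dots,m'+1,
\]
and $\omega^v_i=\omega^0_i$ for the other $i$. These weights sum to one. They are of the form in Lemma~\ref{lem:weights}, since $2\gamma J/((a_k-a_1)m')\le1$.

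After the anchors, alternate $J+1$ base cells with $J$ test cells. On test cell $j$ put $f^1=a_*+\gamma v_j$, put $f^i=a_k$ for those $i$ with $\varphi_{ji}=1$, and give all other sources the value $a_1$. There are $m+2J+1\le s$ segments.

On the base cells $g$ does not depend on $v$. On test cell $j$ it differs from its value at $v=0$ by
\[
\delta v_j-\frac\delta{m'}\sum_{h=1}^Jv_h\sum_i(1+\varphi_{ji})\varphi_{hi}=\delta v_j-\delta v_j=0 .
\]
Thus only the anchor cells $2,\dots,m'+1$ carry information on $v$. Their vector of levels is shifted by $-\frac{2\delta}{Rm'}\sum_jv_j\varphi_j$. The projections of their averages on the orthogonal vectors $\varphi_j$ are sufficient. With $p=1/2$, they give the experiment of Lemma~\ref{lem:bits} with
\[
\frac\mu2=\sqrt{\frac{\cE}{R^2m'}}\le(1-\varepsilon)\sqrt{\frac m{m'}}\sqrt{2\ln m}=(1-\varepsilon+o(1))\sqrt{2\ln J}.
\]
So $Je^*\to\infty$. Again $K(f^1)$ is a constant plus $2\sum_jv_j$, and Lemma~\ref{lem:bits}(3) applies.
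\end{proof}

\begin{proof}[Proof of (ii)]
Put $d=8(1-\varepsilon)\sigma^2\ln(s)/\delta^2$. Since $\cE\ge\Psi_1^2\ge8\ln s$, we have $d\le L$. Use the weights $\omega^0$. After the anchors place $J=\lfloor s/4\rfloor$ groups, each consisting of two base cells followed by one raised cell. Extend the $j$-th raised cell to the left by $v_jd/n$. All these mixtures lie in $\cM^\delta_\lambda(s,m)$.

Each extension contains $\lfloor d\rfloor$ sampling points. With $p=1/2$ we obtain the experiment of Lemma~\ref{lem:bits} with $\mu^2=\lfloor d\rfloor\delta^2/\sigma^2\le8(1-\varepsilon)\ln s$, so $Je^*\to\infty$. On $A$ each c.p.\ of $f^1$ is estimated with error less than $d/(2n)$, and this determines $v$. Lemma~\ref{lem:bits}(2) proves the claim.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\varrho$ be the error bound in the definition of $A$. Then $\varrho\gamma/\delta\le\sqrt{2\ln(m)/\cE}\le1$. Let $v$ be uniform on $\{0,1\}^{m-1}$, and take $x_i=(2v_i-1)\varrho\gamma/\delta$ in Lemma~\ref{lem:weights}. After the anchors, let all sources equal $a_1$. On $A$, the estimate $\hat\omega$ determines $v$. It thus suffices to show that $\Pp(\hat v=v)\to0$ for every estimator $\hat v$.

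The first $m-1$ cells give the experiment of Lemma~\ref{lem:bits} with $\mu/2=(1-\varepsilon)\sqrt{2\ln m}$. The law of the remaining data depends on $v$ only through $\sum_iv_i$. For fixed $x\in\{0,\dots,m-1\}$, replace the remaining data by an independent sample from the law belonging to $\sum_iv_i=x$. This turns $\hat v$ into a randomized estimator based on the first $m-1$ cells, and it does not change $\Pp(\hat v=v,\sum_iv_i=x)$. Summing over $x$ and using Lemma~\ref{lem:bits}(2), we get
\[
\Pp(\hat v=v)\le m\big(1-\bar\Phi(\mu/2)\big)^{m-1}\to0 .\qedhere
\]
\end{proof}

\begin{remark}[General step functions]\label{rem:16}
Consider all step functions with minimal scale $\lambda\to0$ and jumps of size at least $\delta$. Form $J=\lfloor1/(3\lambda)\rfloor$ groups of three cells. Give group $j$ the values $(0,\delta,3\delta)$ if $v_j=1$ and $(\delta/2,\delta/2,3\delta)$ otherwise. This is the experiment of Lemma~\ref{lem:bits} with $\mu^2=\cE/2$, and the number of c.p.'s is a constant plus $\sum_jv_j$. Hence this number cannot be estimated uniformly consistently over that class if $\cE\le16(1-\varepsilon)\ln(1/\lambda)$. For mixtures of a bounded number of sources, Theorem~\ref{thm:upper} needs only $\cE\ge(8+\varepsilon)\ln(1/\lambda)$.
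\end{remark}

\end{document}
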